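# On the Label Complexity of Nearly Two-Sided Disjunctions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how much regularity an active learner needs in order to save labels. A monotone disjunction is *two-sided* for a distribution if its positive examples contain only its own variables. Chen [4] studies the exponential savings in labels that this condition allows, contrasts them with the difficulty of learning general disjunctions, and asks whether weaker conditions would do as well.

We weaken the condition one variable at a time: each positive example may contain up to $j$ *stray* variables from outside the target. Thus $j=0$ is two-sidedness, and $j=n$ is no assumption at all. We determine the label complexity, in the worst case over distributions obeying the condition, up to absolute constant factors for all $j\ge0$, $n\ge2$ and $\epsilon\le1/128$. It is

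$$\Theta\left(\min\left\{\binom{n}{\min\{j+1,\lfloor n/2\rfloor\}},\ \frac{n}{s\,\epsilon^{1-1/s}}\right\}\right),\qquad s=\min\{j+1,\ln(1/\epsilon)\}.$$

For $n\ge4/\epsilon$ this gives the following rates, against $\Theta(n/\epsilon)$ for passive learning.

| Strays allowed | $0$ | $1$ | $2$ | fixed $j$ | at least $\ln(1/\epsilon)$ |
|---|---|---|---|---|---|
| Labels | $n$ | $n/\epsilon^{1/2}$ | $n/\epsilon^{2/3}$ | $n/\epsilon^{j/(j+1)}$ | $n/(\epsilon\ln(1/\epsilon))$ |

So a single stray variable rules out any bound of the form $n\cdot\mathrm{polylog}(1/\epsilon)$, while every fixed number of them still allows a polynomial saving. The general bounds in terms of the splitting index [5] and the star number [7] do not detect these rates. For $j=1$ and $\epsilon=1/n$ they place the answer between $\Omega(n)$ and $\tilde O(n^2)$, whereas it is $\Theta(n^{3/2})$.

Section 2 sets up the model, and section 3 proves the lower bound. Section 4 matches it with a theorem that is not specific to disjunctions: whenever the two labels of each example can be separated by polynomials of degree $j+1$ in $n$ Boolean parameters, $O(n/(s\epsilon^{1-1/s}))$ labels suffice. That learner measures the version space by its Hilbert series and need not be efficient. Section 5 gives a polynomial-time learner for disjunctions which loses a factor $O(s)$, and so is optimal for every fixed $j$. Labels are noiseless throughout, and the target obeys the condition exactly.

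## 2 Preliminaries

### 2.1 Compatibility Notions

Let $\mathcal C$ be a finite class of classifiers on a finite set $X$. Following Balcan and Blum [2], a *compatibility notion* is a map $\chi:\mathcal C\times X\to\{0,1\}$. A target $c^*\in\mathcal C$ and a distribution $\mathcal D$ are *compatible* if $\chi(c^*,x)=1$ on the support of $\mathcal D$. An active learner draws a pool of independent examples from $\mathcal D$, adaptively queries some of their labels, and outputs a classifier.

**Definition 1.** *The* label complexity *of $(\mathcal C,\chi)$ at error $\epsilon$ is the least $q$ for which some learner making at most $q$ queries achieves error at most $\epsilon$ with probability at least $3/4$, for every compatible pair $(c^*,\mathcal D)$.*

We regard examples and monotone disjunctions as subsets of $[n]$, so that $h(x)=1$ exactly when $x\cap h\ne\emptyset$. The class of all monotone disjunctions is $\mathcal C_n$.

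**Definition 2.** *For an integer $j\ge0$, let $\chi_j(h,x)=1$ exactly when $x\cap h=\emptyset$ or $|x\setminus h|\le j$. Let $\Lambda_j(n,\epsilon)$ be the label complexity of $(\mathcal C_n,\chi_j)$.*

We assume throughout that $n\ge2$ and $0<\epsilon\le1/128$. For an integer $r\ge1$, which equals $j+1$ whenever we discuss $\chi_j$, put

$$s=\min\{r,\ln(1/\epsilon)\},\qquad R=\frac{n}{s\,\epsilon^{1-1/s}},\qquad W=\binom{n}{\min\{r,\lfloor n/2\rfloor\}}.$$

Then $W\ge n$. Also $R\ge n$, because $\epsilon^{-(1-1/s)}\ge e^{s-1}\ge s$. All implied constants in the theorems are absolute.

### 2.2 Splitting Index

An *edge* is a pair of hypotheses, and its length is the probability that they disagree. A point *$\rho$-splits* a set of edges if, for either label, at most a $1-\rho$ fraction of the edges have both endpoints consistent with that label. A class is *$(\rho,\epsilon,\tau)$-splittable* [5] if every finite set of edges longer than $\epsilon$ is $\rho$-split by a random point with probability at least $\tau$. In the variant of [4], a point incompatible with an endpoint also removes the edge and counts towards its length.

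### 2.3 Predictors That May Abstain

Our upper bounds use predictors in the style of Sayedi, Zadimoghaddam and Blum [11]. Fix a pool $S$, and let $\mathrm{err}_S$ denote the fraction of $S$ that is mislabeled. In each state, a predictor either abstains or predicts a label at each point of $S$. It can be *updated* with the true label of a point where it abstains or errs. We call it an *$(A,E)$-predictor*, for reals $A,E>0$, if every sequence of updates contains at most $A$ abstentions and at most $E$ errors.

The following is the usual online-to-batch argument.

**Proposition 1.** *Suppose $|\mathcal C|\le2^n$, and let $S$ consist of $m=\lceil8(n+3)/\epsilon\rceil$ independent examples.*

*(a) With probability at least $15/16$, every $h\in\mathcal C$ with $\mathrm{err}_S(h)\le\epsilon/2$ has true error at most $\epsilon$.*

*(b) Given an $(A,E)$-predictor, $A+\lceil32E/\epsilon\rceil$ queries suffice to find a state that labels all of $S$ and, with probability at least $7/8$, has $\mathrm{err}_S\le\epsilon/4$.*

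*Proof.* By the Chernoff and union bounds, (a) fails with probability at most $2^ne^{-\epsilon m/8}<1/16$.

For (b), run $t=\lceil32E/\epsilon\rceil$ rounds. In round $i$, as long as the predictor abstains somewhere on $S$, query such a point and update. Let $f_i$ be the resulting labeling of $S$. Then query a uniformly random point of $S$, and update if $f_i$ errs there.

This uses at most $A+t$ queries. The expected number of errors is $\sum_i\mathbb E\,\mathrm{err}_S(f_i)$, which is therefore at most $E$. A uniformly chosen $f_i$ thus has expected error at most $\epsilon/32$, and Markov's inequality applies. □

## 3 A Lower Bound for Nearly Two-Sided Disjunctions

With $j$ strays allowed, one negative example can be hidden among about $1/\epsilon$ positive ones using only about $s\epsilon^{-1/s}$ variables. We fill $[n]$ with independent copies of this search problem.

**Theorem 1.** *We have $\Lambda_j(n,\epsilon)\ge\min\{W,R\}/512$. If $n\ge4s\epsilon^{-1/s}$, and in particular if $n\ge4/\epsilon$, then $\Lambda_j(n,\epsilon)\ge R/512$. These bounds hold even if the learner knows $\mathcal D$ and may query any point of its support.*

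*Proof.* We first bound the cost of solving many searches at once.

**Lemma 1.** *Let $1\le k\le j+1$ and $64\le M\le1/(2\epsilon)$. Suppose $[n]$ contains $B\ge1$ disjoint blocks, each with at least $M$ subsets of size $k$. Then $BM/16$ queries are necessary.*

*Proof.* Fix $M$ distinct $k$-subsets of each block, and let $\mathcal D$ be uniform on these $BM$ points. Independently in each block, choose one of its $M$ points uniformly and call it *hidden*. Let $c^*$ be the complement of the union of the hidden points.

Hidden points are negative. Any other point shares at most $k-1\le j$ variables with the hidden point of its block, and none with the other hidden points. It is therefore positive and has at most $j$ strays, so $c^*$ is compatible with $\mathcal D$.

Take a successful learner making at most $q$ queries. Extend it as follows: if its output labels at most $2B$ support points negative, query all of them. An output with error at most $\epsilon$ mislabels at most $B/2$ support points. It then has at most $3B/2$ negatives, of which at least $B/2$ are hidden. So the extended learner makes at most $q'=q+2B$ queries and finds at least $3B/8$ hidden points in expectation.

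We may discard repeated queries, and queries in blocks whose hidden point has been found. Call a query *early* if fewer than $M/2$ points of its block were queried before it. Given the history, an undiscovered hidden point is uniform among the unqueried points of its block. Hence an early query finds it with probability at most $2/M$. At most $2q'/M$ blocks receive a query that is not early. It follows that

$$\frac{3B}{8}\le\frac{4q'}{M},\qquad\text{so}\qquad q\ge\frac{3BM}{32}-2B\ge\frac{BM}{16}.\qquad\square$$

Put $T=\epsilon R=n\epsilon^{1/s}/s$, and note that $T\ge\epsilon n$.

Suppose first that $T\ge4$, that is, $n\ge4s\epsilon^{-1/s}$. Take $k=\lceil s\rceil\le j+1$ and blocks of size $u=\lceil k\epsilon^{-1/k}\rceil$. Then

$$\binom uk\ge(u/k)^k\ge1/\epsilon,\qquad u\le2k\epsilon^{-1/k}\le4s\epsilon^{-1/s}.$$

Thus $n/u\ge T/4\ge1$, and there is room for $B=\lfloor n/u\rfloor\ge T/8$ blocks. With $M=\lfloor1/(2\epsilon)\rfloor\ge\max\{64,1/(4\epsilon)\}$, Lemma 1 gives $T/(512\epsilon)=R/512$ queries.

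Now suppose $T<4$, so that $R<4/\epsilon$. If $W\ge64$, use the single block $[n]$, with $k=\min\{j+1,\lfloor n/2\rfloor\}$ and

$$M=\min\{W,\lfloor1/(2\epsilon)\rfloor\}\ge\min\{W,R/16\}.$$

Lemma 1 gives at least $\min\{W,R\}/256$ queries. If $W<64$, it suffices that one query is necessary, as it is when $\mathcal D$ is concentrated on the example $\{1\}$. □

The same example bounds the splitting index.

**Corollary 1.** *If $j\ge1$ and $\binom n2\ge1/(2\epsilon)$, there is a distribution for which the disjunctions compatible with it under $\chi_j$ are not $(\rho,\epsilon,\tau)$-splittable for any $\rho>8\epsilon$ and $\tau>0$. This holds for both definitions in section 2.2.*

*Proof.* Use one block, with $k=2$ and $M=\lfloor1/(2\epsilon)\rfloor$, and join every two of the $M$ possible targets. Each edge has length $2/M>\epsilon$. Each support point is compatible with all these targets and negative for exactly one. A positive label therefore removes only a fraction $2/M\le8\epsilon$ of the edges. □

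**Remark 1.** If $\chi_j(h,x)=0$ and $y\supseteq x$, then $\chi_j(h,y)=0$. So $\chi_j$ has the properties called *monotonicity of examples* and *closure* in [4, section 6]. By Corollary 1, these two properties alone do not ensure a high splitting index.

## 4 Label Complexity and the Degree of a Compatibility Notion

We now show that Theorem 1 cannot be improved. Let $\mathcal C$ be any class whose members are indexed by distinct parameter vectors, so that $\mathcal C\subseteq\{0,1\}^n$. For $V\subseteq\mathcal C$, write

$$V_x^b=\{h\in V:\chi(h,x)=1,\ h(x)=b\}.$$

**Definition 3.** *The pair $(\mathcal C,\chi)$ has* degree at most $r$ *if there is a field $\mathbb F$ with the following property. For every $x\in X$ and $b\in\{0,1\}$, some polynomial over $\mathbb F$ of degree at most $r$ in the parameters is nonzero at every point of $\mathcal C_x^b$ and zero at every point of $\mathcal C_x^{1-b}$.*

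Nothing is required at hypotheses incompatible with $x$. This is how a regularity condition lowers the degree.

**Example 1.** Identify a disjunction with its indicator vector, so that $|x\cap h|$ and $|x\setminus h|$ have degree at most one over $\mathbb Q$. Suppose the number of strays in a positive example must lie in a given nonempty set $J$ of integers. The polynomials

$$|x\cap h|\qquad\text{and}\qquad\prod_{i\in J,\ i<|x|}\bigl(|x\setminus h|-i\bigr)$$

serve for $b=1$ and $b=0$ respectively. The degree is thus at most $|J|$. In particular, $(\mathcal C_n,\chi_j)$ has degree at most $j+1$.

**Example 2.** Strays can be allowed in both classes. Let examples have at least $2j+1$ variables, let $h$ label $x$ positive if it contains a majority of them, and require that the minority have size at most $j$. Fix $x'\subseteq x$ of size $2j+1$ and put $t=|x'\cap h|$. A compatible $h$ labels $x$ positive exactly when $t>j$. The polynomials $\prod_{i=0}^j(t-i)$ and $\prod_{i=j+1}^{2j+1}(t-i)$ show that the degree is at most $j+1$.

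**Example 3.** If the label of each example is an arbitrary function of at most $r$ parameters, the degree is at most $r$ with $\chi\equiv1$.

**Theorem 2.** *If $\mathcal C\subseteq\{0,1\}^n$ and $(\mathcal C,\chi)$ has degree at most $r$, then its label complexity is $O(R)$. The learner uses $O(n/\epsilon)$ unlabeled examples and outputs a member of $\mathcal C$.*

*Proof.* For $V\subseteq\{0,1\}^n$, let $P_k(V)$ be the space of functions $V\to\mathbb F$ given by polynomials of degree at most $k$. The *Hilbert function* of $V$ is $H_V(k)=\dim P_k(V)$, with $H_V(k)=0$ for $k<0$. For $0<p<1$ define

$$\Psi(V)=(1-p)\sum_{k\ge0}H_V(k)\,p^k,$$

and for $p=1$ define $\Psi(V)=|V|$. For small $p$, the range of $\ln\Psi$ is much shorter than that of $\ln|V|$. The next lemma shows that $\Psi$ still retains part of the additivity of $|V|$.

**Lemma 2.** *Every nonempty $V\subseteq\mathcal C$ satisfies $1\le\Psi(V)\le(1+p)^n$. Moreover, for every $x$ and $b$,*

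$$\Psi(V)\ge\Psi(V_x^b)+p^r\,\Psi(V_x^{1-b}).\tag{1}$$

*Proof.* Both claims are immediate for $p=1$, so let $p<1$. The space $P_k(V)$ contains the constants and is spanned by the multilinear monomials of degree at most $k$. Hence $1\le H_V(k)\le\sum_{i\le k}\binom ni$ for $k\ge0$, and summing gives the first claim.

Write $Y=V_x^b$ and $Z=V_x^{1-b}$. Choose $g$ of degree at most $r$ that vanishes on $Y$ and is nowhere zero on $Z$. The restriction map $P_k(V)\to P_k(Y)$ is onto. Its kernel contains all functions $gf$ with $\deg f\le k-r$. Restricted to $Z$, these functions form the space $g\cdot P_{k-r}(Z)$, which has dimension $H_Z(k-r)$ because $g$ has no zero on $Z$. Therefore

$$H_V(k)\ge H_Y(k)+H_Z(k-r).$$

Multiplying by $(1-p)p^k$ and summing over $k$ gives (1). □

Fix $0<\lambda<1$, and consider the following predictor. Its state is a version space $V$, initially $\mathcal C$.

- At $x$, it abstains if $\Psi(V_x^b)\ge\lambda\Psi(V)$ for both labels $b$.
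- Otherwise it predicts a label $b$ maximizing $\Psi(V_x^b)$.
- When updated with the true label $b$, it replaces $V$ by $V_x^b$.

The target is compatible with every pool point, so it stays in $V$ and $\Psi(V)\ge1$ throughout. Initially $\Psi(V)\le e^{pn}$. By (1), an update at an abstention multiplies $\Psi(V)$ by at most $1-\lambda p^r$, whichever label is returned. At an error, the true label has the smaller of the two values $\Psi(V_x^b)$, so the update multiplies $\Psi(V)$ by less than $\lambda$. We therefore have an $(A,E)$-predictor with

$$A=\frac{pn}{\lambda p^r},\qquad E=\frac{pn}{\ln(1/\lambda)}.$$

Apply Proposition 1(b) to obtain a labeling $f$ of the pool, and output the $h\in\mathcal C$ closest to $f$ on the pool. Since $c^*$ is a candidate, $\mathrm{err}_S(h)\le2\,\mathrm{err}_S(f)$. By Proposition 1, $h$ has true error at most $\epsilon$ with probability at least $13/16$. The number of queries is at most $A+32E/\epsilon+1$.

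It remains to choose $p$ and $\lambda$. Let $L=\ln(1/\epsilon)$.

If $r\le L/2$, take $p=e^2\epsilon^{1/r}\le1$ and $\lambda=e^{-r}$. Then $s=r$ and

$$A=\frac{pn}{e^r\epsilon}\le\frac{pn}{r\epsilon}=\frac E\epsilon=e^2R.$$

If $r>L/2$, take $p=1$ and $\lambda=\sqrt\epsilon$. Then $A=n/\sqrt\epsilon\le n/(\epsilon L)$ and $E/\epsilon=2n/(\epsilon L)$. Since $L/2<s\le L$, we also have $R\ge n/(e^2\epsilon L)$.

In both cases the number of queries is $O(R)$. □

To finish the calculation for disjunctions, fix for each example $x$ a *core* $x'\subseteq x$ of size $\min\{|x|,j+1\}$, say its first variables.

**Observation 1.** *If $\chi_j(h,x)=1$, then $h(x')=h(x)$.*

Indeed, if $x$ misses $h$, so does $x'$. If $x$ meets $h$ and $x'\ne x$, then $x'$ has $j+1$ variables, of which at most $j$ lie outside $h$.

**Corollary 2.** *For all $n\ge2$, $j\ge0$ and $0<\epsilon\le1/128$,*

$$\Lambda_j(n,\epsilon)=\Theta(\min\{W,R\}).$$

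*The upper bound needs only $O(n/\epsilon)$ unlabeled examples.*

*Proof.* By Theorems 1 and 2 and Example 1, it remains to give a learner using $O(W)$ queries.

Go through the pool in order of increasing core size. Let $K$ be the union of the cores of the negative examples queried so far. By Observation 1, a point whose core lies in $K$ is negative, and a point whose core contains the core of a queried positive example is positive. Query every point to which neither rule applies.

Each negative answer enlarges $K$, so there are at most $n$ of them. The cores receiving positive answers form an antichain of sets of size at most $j+1$. By the LYM inequality, there are at most $W$ of them. We thus label the whole pool with $n+W\le2W$ queries. The complement of the union of the negative pool points is a consistent disjunction, and Proposition 1(a) applies. □

In particular, when $n\ge4s\epsilon^{-1/s}$, disjunctions with $r-1$ strays are the hardest problem of degree at most $r$ on $n$ Boolean parameters, up to an absolute constant factor.

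## 5 Learning in Polynomial Time

As observed in [4], counting the disjunctions consistent with a sample amounts to counting vertex covers of a hypergraph, which is an obstacle to halving efficiently. We avoid counting by replacing $\Psi$ with the fractional vertex cover number of a random induced subhypergraph.

**Theorem 3.** *There is a randomized learner for $(\mathcal C_n,\chi_j)$ that runs in time $\mathrm{poly}(n,1/\epsilon)$, uniformly in $j$, uses $O(n/\epsilon)$ unlabeled examples, and outputs a monotone disjunction. Its number of queries is*

$$O\left(\min\left\{W,\ n/\epsilon^{j/(j+1)}\right\}\right)=O\bigl(s\cdot\Lambda_j(n,\epsilon)\bigr).$$

*Proof.* The $O(W)$ learner of Corollary 2 runs in polynomial time. Also, with $r=j+1$, we have $n\epsilon^{1/r-1}\le e\,sR$. So it suffices to achieve $O(n\epsilon^{1/r-1})$ queries.

Let $p\le1$ be a power of two with $\epsilon^{1/r}\le p<2\epsilon^{1/r}$. Consider a set $K\subseteq[n]$ and a family $G$ of subsets of $[n]$, none contained in $K$. For $U\subseteq[n]$, let $\kappa(G,K,U)$ be the minimum of $\sum_vz_v$ over $z\in\mathbb R_{\ge0}^n$ subject to

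$$z_v=0\quad(v\in K),\qquad\sum_{v\in a}z_v\ge1\quad(a\in G,\ a\subseteq K\cup U).$$

The indicator of $U\setminus K$ is feasible, so $\kappa(G,K,U)\le|U\setminus K|$. Now let $U$ contain each variable independently with probability $p$, and put

$$\Phi(G,K)=p|K|+\mathbb E\,\kappa(G,K,U).$$

Then $0\le\Phi\le pn$. Enlarging $G$ or $K$ only adds constraints, so it cannot decrease $\Phi$.

**Lemma 3.** *Suppose $w=y\setminus K$ is nonempty and no member of $G$ lies in $K\cup y$. Put*

$$\Delta^+=\Phi(G\cup\{y\},K)-\Phi(G,K),\qquad\Delta^-=\Phi(G,K\cup y)-\Phi(G,K).$$

*Then $\Delta^+\ge p^{|w|}(1-\Delta^-)$.*

*Proof.* Let $U_0=U\setminus w$. We have

$$\kappa(G\cup\{y\},K,U_0\cup w)\ge1+\kappa(G,K,U_0),\tag{2}$$

$$\kappa(G,K,U_0\cup w)\le\kappa(G,K\cup y,U_0),\tag{3}$$

$$\kappa(G,K,U)\le\kappa(G,K,U_0)+|U\cap w|.\tag{4}$$

For (2), a feasible vector on the left puts weight at least one on $w$, and deleting that weight leaves a feasible vector on the right. The two programs in (3) have the same covering constraints, and the right one also forces $z=0$ on $w$. For (4), take an optimal vector on the right and add one to each coordinate in $U\cap w$.

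Let $\delta=\mathbb E[\kappa(G,K\cup y,U_0)-\kappa(G,K,U_0)]$. The event $w\subseteq U$ has probability $p^{|w|}$ and is independent of $U_0$. Outside this event, adding $y$ to $G$ changes nothing. So (2) and (3) give $\Delta^+\ge p^{|w|}(1-\delta)$.

Finally, $\kappa(G,K\cup y,U)=\kappa(G,K\cup y,U_0)$ and $\mathbb E|U\cap w|=p|w|$. Hence (4) gives $\Delta^-\ge p|w|+\delta-p|w|=\delta$. □

The predictor's state is $(G,K)$, with both initially empty. An update at a point with core $y$ adds $y$ to $G$ if the label is positive, and replaces $K$ by $K\cup y$ if it is negative. By Observation 1, $K$ always misses $c^*$ and every member of $G$ meets $c^*$. At a point with core $y$, the predictor acts as follows.

1. If $y\subseteq K$, it predicts negative.
2. If $K\cup y$ contains a member of $G$, it predicts positive.
3. Otherwise it estimates $\Delta^-$ to within $1/8$. It abstains if the estimate is at most $1/2$, and predicts positive if not.

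Rules 1 and 2 never err. Suppose for now that all estimates are accurate. An error has a negative label and raises $\Phi$ by $\Delta^-\ge3/8$. At an abstention we have $\Delta^-\le5/8$, so by Lemma 3 a positive label raises $\Phi$ by at least $3p^r/8$. An abstention with a negative label enlarges $K$, which happens at most $n$ times. We therefore have an $(A,E)$-predictor with

$$A=n+\tfrac83\,np^{1-r},\qquad E=\tfrac83\,pn.$$

Proposition 1(b) now yields a labeling $f$ using $O(n\epsilon^{1/r-1})$ queries.

Output the complement $h$ of the union of the pool points that $f$ labels negative. All these points are truly negative, so $h\supseteq c^*$ and $\mathrm{err}_S(h)\le\mathrm{err}_S(f)$. Thus $h$ has error at most $\epsilon$ with probability at least $13/16$.

It remains to compute the estimates. A run has $O(n/\epsilon)$ states and $O(n/\epsilon)$ pool points. Apart from the known term $p|w|$, each $\Delta^-$ is the mean of a random variable in $[0,n]$, which we can sample by solving two linear programs of polynomial size. By Hoeffding's inequality and a union bound, $O(n^2\log(n/\epsilon))$ fresh samples per estimate make all the estimates accurate with probability at least $15/16$.

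With that probability, the run coincides with an ideal run in which any inaccurate estimate is replaced by the exact value. The analysis above applies to the ideal run, and we halt the real run if it exceeds the same budgets. The success probability is at least $13/16-1/16=3/4$. □

## 6 Discussion

We have found the worst-case label complexity at every step between the two settings of [4]. The theorems on disjunctions in that paper concern particular uniform distributions, and our proofs do not use them. The upper bounds at the two ends of our scale rest on known ideas. For $j=0$, the commonality graph described in [4, Example 1] already gives $n$ labels. For unrestricted disjunctions, the logarithmic saving comes from biased halving, the case $p=1$ of our predictor, as in Hegedüs [8] and in [11]. To our knowledge, the tight intermediate rates and the degree theorem are new. Balcan, Berlind, Ehrlich and Liang [1] study a different extension of two-sidedness, in which some variables indicate neither class.

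The closest general bounds are those of Hanneke and Yang [7]. For VC dimension $d$ and star number $\mathfrak s$, they place the realizable label complexity between $\max\{d,\min\{\mathfrak s,1/\epsilon\}\}$ and $\min\{\mathfrak s,d/\epsilon\}$, up to logarithmic factors, and show that both ends can occur. Our hard instances use examples with at most $j+1$ variables. On such examples, disjunctions have $d=n$ and $\mathfrak s\ge W$. For fixed $j\ge1$ and $\epsilon=1/n$, the true rate is polynomially far from both ends.

Trade-offs between errors and abstentions for general disjunctions were studied in [11] and by Demaine and Zadimoghaddam [6]. The latter show that $o(n/\log n)$ errors require superpolynomially many abstentions. Our polynomial savings need far fewer errors than this, and the degree assumption is what makes that possible.

The inequality on Hilbert functions in Lemma 2 is standard commutative algebra, and Moran and Rashtchian [9] relate Hilbert functions to shattering. Our use of it was suggested by the dimension count of Radhakrishnan, Sen and Venkatesh [10] for storing sparse sets with few bit probes. Their bound limits how tightly search problems like those of section 3 can be packed, and Theorem 2 provides a learner with the matching rate. Measuring progress on a $p$-random subset, as in section 5, was suggested by the container arguments of Campos and Samotij [3].

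We have not determined whether the factor $s$ in Theorem 3 is necessary when $j$ grows. It would also be useful to know the rates when the target is only approximately compatible, and to identify the compatibility notions for which the degree gives the right exponent.

## References

[1] M.-F. Balcan, C. Berlind, S. Ehrlich, and Y. Liang. Efficient semi-supervised and active learning of disjunctions. In *ICML*, 2013.

[2] M.-F. Balcan and A. Blum. A PAC-style model for learning from labeled and unlabeled data. In *COLT*, 2005.

[3] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

[4] S. Chen. On the splitting index of disjunctions. Manuscript, 2014.

[5] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

[6] E. D. Demaine and M. Zadimoghaddam. Learning disjunctions: near-optimal trade-off between mistakes and "I don't know's". In *SODA*, 2013.

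[7] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[8] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[9] S. Moran and C. Rashtchian. Shattered sets and the Hilbert function. In *MFCS*, 2016.

[10] J. Radhakrishnan, P. Sen, and S. Venkatesh. The quantum complexity of set membership. In *FOCS*, 2000.

[11] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.
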